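# A Short Proof of a Corrected Convergence Theorem for the Regularized Dynamic Regressor Extension and Mixing Procedure

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given for the main theorem of Glushchenko and Lastochkin on regularized dynamic regressor extension and mixing. As in their theorem, the regression is noise-free, the regressor is bounded, and zero eigenvalues are detected exactly. The parameter error is shown to be a convex combination of its initial value and a vector no longer than the true parameter. The three statements on deficient excitation follow from this, with a sharp contraction factor and one hypothesis fewer. Three clauses of the printed theorem are false, and its claim about the rate depends on a boundary case of the gain. These clauses are proved in corrected form, and examples show that the corrections are needed.

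## 1. Introduction

Dynamic regressor extension and mixing (DREM) [2] turns a vector regression into scalar regressions whose common regressor is the determinant of an extended matrix. When that matrix is singular, the estimates do not move. Glushchenko and Lastochkin [1] therefore replace its zero eigenvalues by a positive constant and normalize the gain as in [3]. Their main theorem [1, Theorem 1] describes the resulting law under full and deficient excitation.

The proof in [1] rests on four statements about preservation of excitation and a proposition about the regularized determinant. It then splits in two. A Lyapunov function and Young's inequality handle a finite interval. The asymptotic statements are obtained by differentiating an auxiliary parameter vector, which jumps when the rank changes. The sequel [4] quotes these results, and no other proof of them is known to the present author.

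The proof below uses one matrix inequality and one integration of a linear equation. Its ingredients have been used before:

- The error equation is that of [1].
- The matrix inequality is the usual lower estimate for the Kreisselmeier filter [5], whose excitation properties are studied in [6].
- Nested nullspaces of an information matrix are used, for another filter, by Shen, Wang, Wen and Lü [7, Theorem 1].
- Convergence to parameters that the data cannot distinguish from the true ones appears in Marino and Tomei [8] and in [1].

The simplification is to integrate the equation for the true parameter error, where variation of constants is a weighted average. One formula then covers finite and infinite intervals. It needs no Lyapunov function, no moving eigenbasis and no derivative of a discontinuous signal. No result of the cited papers is assumed.

The main result is Theorem 1. It is not a word-for-word copy of the theorem in [1], which is false as printed. Section 2.2 lists the differences, and Section 4 gives the counterexamples.

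### Notation

Norms are Euclidean or spectral, and $\succeq$ is the order on symmetric matrices. For a regressor $\bar\varphi:[t_0,\infty)\to\mathbb R^n$, put
$$G(s,t)=\int_s^t\bar\varphi(\tau)\bar\varphi^{\rm T}(\tau)\,d\tau .$$

**Definition 1.** The regressor is *finitely exciting* (FE) on $[t_r,t_e]$ if $G(t_r,t_e)\succ0$. It is *semi-finitely exciting* (s-FE) there if $G(t_r,t_e)\ne0$.

**Definition 2.** The regressor is *persistently exciting* (PE) if there are $T,\alpha>0$ with $G(t,t+T)\succeq\alpha I$ for all $t\ge t_0$. It is *semi-persistently exciting* (s-PE) if instead $\|G(t,t+T)\|\ge\alpha$ for all $t\ge t_0$.

The two "semi" conditions include those of [1] for every rank $r\ge1$. Equation numbers attributed to [1] refer to its arXiv version.

## 2. Problem statement

Consider the regression
$$z(t)=\bar\varphi^{\rm T}(t)\theta,\qquad \|\theta\|\le\theta_{\max},$$
with constant $\theta$. For an estimate $\hat\theta$, the parameter error is $\tilde\theta=\hat\theta-\theta$ and the tracking error is $\tilde z=\bar\varphi^{\rm T}\tilde\theta$.

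**Assumption 1.** The regressor is Lebesgue measurable and $\|\bar\varphi(t)\|\le\bar\varphi_{\max}$.

### 2.1. Regularized identification law

The extension step, with $l>0$, produces
$$\varphi(t)=\int_{t_0}^te^{-l(t-\tau)}\bar\varphi\bar\varphi^{\rm T}d\tau,\qquad y(t)=\int_{t_0}^te^{-l(t-\tau)}\bar\varphi z\,d\tau=\varphi(t)\theta. \tag{2.1}$$
Let $P(t)$ be the orthogonal projector onto $\ker\varphi(t)$. Replacing the zero eigenvalues by $\varepsilon>0$ and mixing gives
$$\Phi=\begin{cases}\varphi+\varepsilon P,&\varphi\ne0,\\0,&\varphi=0,\end{cases}\qquad \omega=\det\Phi,\qquad \Upsilon=\operatorname{adj}(\Phi)\,y. \tag{2.2}$$
This is rule (3.2) of [1] with threshold $\bar\varepsilon=0$, as it is applied in the proofs of that paper. Section 4.2 shows why the rule has to be read this way.

The law starts at $t_r\ge t_0$ from an arbitrary estimate:
$$\dot{\hat\theta}=-\gamma\omega(\omega\hat\theta-\Upsilon),\qquad \gamma=\begin{cases}\gamma_1,&\varphi=0\ \text{ or }\ \omega<m^n,\\ \gamma_0/\omega^2,&\omega>m^n.\end{cases} \tag{2.3}$$
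Here $\gamma_0,\gamma_1>0$, and $m$ is the smaller of $\varepsilon$ and the least positive eigenvalue of $\varphi$.

For the boundary case $\omega=m^n$, two conventions occur in [1], and both are covered here:

- **(N)** $\gamma=\gamma_0/\omega^2$, as used in its proof, in (A.4) and (A.18);
- **(C)** $\gamma=\gamma_1$, as printed in its formula (3.5).

### 2.2. Statement to be proved

The goal set in [1] is that, for some $\beta\in(0,1)$,
$$\|\tilde\theta(t_e)\|\le\beta\|\tilde\theta(t_r)\|,\qquad |\tilde z(t_e)|\le\beta|\tilde z(t_r)|. \tag{2.4}$$
Theorem 1 of [1] makes four assertions.

1. Under FE or PE, the law has the properties of ordinary DREM:
   - $b_1$) $\omega\notin L_2\Leftrightarrow\tilde\theta\to0$, and $\omega\in{\rm PE}\Leftrightarrow\tilde\theta\to0$ exponentially;
   - $b_2$) $\tilde\theta\to0$ implies $\tilde z\to0$;
   - $b_3$) each $|\tilde\theta_i|$ is nonincreasing;
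   - $b_4$) (2.4) holds;
   - $b_5$) under PE, the gain of a coordinate adjusts its rate and affects no other coordinate.
2. Under s-FE, (2.4) holds if $\|\tilde\theta(t_r)\|=\beta_1\theta_{\max}$ with $\beta_1>1$ and $\beta_1^{-1}+e^{-\gamma_0\delta/2}<1$. Here $\delta$ is the length of a subinterval on which $\varphi$ is excited.
3. If $\omega\notin L_2$, then $\lim\|\tilde\theta\|\le\theta_{\max}$.
4. Under s-PE, the error approaches this ball exponentially, at a rate set by $\gamma_0$.

Three corrections are required.

**(i)** The second inequality of (2.4) can fail. Formula (A.12) of [1] identifies $|\tilde z(t_r)|$ with its upper bound $\bar\varphi_{\max}\|\tilde\theta(t_r)\|$. Without that identification, the conclusion is
$$\|\tilde\theta(t_e)\|\le\beta\|\tilde\theta(t_r)\|,\qquad |\tilde z(t_e)|\le\beta\bar\varphi_{\max}\|\tilde\theta(t_r)\|. \tag{2.5}$$

**(ii)** Properties $b_3$ and $b_4$ must be counted from the time when substitution of eigenvalues ends. The proof in [1] treats only the case of no substitution.

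**(iii)** Under FE alone, the implications "$\Leftarrow$" in $b_1$ can fail, because the normalized law converges in more cases than they allow.

In addition, the rate is $\gamma_0$ under (N), but it can depend on $\gamma_1$ under (C).

## 3. Main result

### 3.1. Parameter error as a weighted average

Put
$$g=\gamma\omega^2,\qquad \rho(t,s)=\exp\Big(-\int_s^tg(\tau)\,d\tau\Big).$$
For an s-PE or PE regressor, also put
$$\mu=\alpha e^{-lT},\qquad \kappa=\begin{cases}\gamma_0&\text{under (N)},\\ \min\{\gamma_0,\gamma_1\mu^{2n}\}&\text{under (C)}.\end{cases}$$

**Proposition 1.** *Let Assumption 1 hold.*

1. *The subspace $\ker\varphi(t)$ is nonincreasing in $t$. Hence $P(t)$ equals a constant $P_\infty$ from some time $t_*\ge t_r$ on.*
2. *The function $g$ is bounded and measurable, is positive wherever $\varphi\ne0$, and satisfies $g\ge c\omega^2$ for a constant $c>0$. Under s-PE, $g(t)\ge\kappa$ for $t\ge t_0+T$.*
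3. *For $t\ge s\ge t_r$,*
$$\tilde\theta(t)=\rho(t,s)\tilde\theta(s)-\int_s^t\rho(t,\tau)g(\tau)\,P(\tau)\theta\,d\tau, \tag{3.1}$$
*and the nonnegative weight $\rho(t,\tau)g(\tau)$ has integral $1-\rho(t,s)$ over $[s,t]$.*

See the Appendix for the proof.

Since $\|P(\tau)\theta\|\le\theta_{\max}$, formula (3.1) gives
$$\|\tilde\theta(t)\|-\theta_{\max}\le\rho(t,s)\big(\|\tilde\theta(s)\|-\theta_{\max}\big). \tag{3.2}$$
Once $P$ is constant, it gives
$$\tilde\theta(t)+P_\infty\theta=\rho(t,t_*)\big(\tilde\theta(t_*)+P_\infty\theta\big),\qquad t\ge t_*. \tag{3.3}$$

### 3.2. Convergence of the identification law

**Theorem 1.** *Let Assumption 1 hold, and consider the law (2.1)–(2.3) with either convention.*

1. *Let $\bar\varphi$ be FE on $[t_r,t_e]$; for a PE regressor one may take $t_e=t_r+T$. Then $t_f=\inf\{t\ge t_r:\varphi(t)\succ0\}$ is less than $t_e$, and*
$$\tilde\theta(t)=\rho(t,s)\tilde\theta(s),\qquad t\ge s\ge t_f. \tag{3.4}$$
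   - *Property $b_2$ and both implications "$\Rightarrow$" in $b_1$ hold.*
   - *Property $b_3$, and $b_4$ in the form (2.5), hold with starting time $t_f$. They hold with starting time $t_r$ if $\Phi=\varphi$ on $(t_r,t_f)$.*
   - *Under PE, all of $b_1$ holds, and $b_5$ holds with rate at least $\kappa$.*

2. *Let $\bar\varphi$ be s-FE on $[t_r,t_e]$, and let $\|\tilde\theta(t_r)\|=\beta_1\theta_{\max}$ with $\beta_1>1$. Then (2.5) holds with*
$$\beta=\beta_1^{-1}+(1-\beta_1^{-1})\rho(t_e,t_r)<1 .$$

3. *If $\omega\notin L_2$, then $\tilde\theta(t)\to-P_\infty\theta$. In particular, $\lim\|\tilde\theta(t)\|$ exists and is at most $\theta_{\max}$.*

4. *If $\bar\varphi$ is s-PE, then $\tilde\theta(t)\to-P_\infty\theta$ exponentially, with rate at least $\kappa$. For $t\ge s\ge\max\{t_r,t_0+T\}$,*
$$\|\tilde\theta(t)\|\le\theta_{\max}+e^{-\kappa(t-s)}\max\{\|\tilde\theta(s)\|-\theta_{\max},0\}.$$

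See the Appendix for the proof.

**Remark 1.** Statement 2 needs no condition on $\gamma_0\delta$. If the normalized gain acts for a time $\delta$, as in the proof in [1], then $\rho(t_e,t_r)\le e^{-\gamma_0\delta}$. Our $\beta$ is then smaller than the factor $\beta_1^{-1}+e^{-\gamma_0\delta/2}$ obtained there.

Convergence of the tracking error is treated in [1, Theorems 2 and 3] under further hypotheses on the nullspace and its switches. Formula (3.3) gives it without them.

**Corollary 1.** *Under Assumption 1,*
$$|\tilde z(t)|\le\bar\varphi_{\max}\,\rho(t,t_*)\,\|\tilde\theta(t_*)+P_\infty\theta\|$$
*for almost all $t>t_*$, including every such $t$ at which $\bar\varphi$ is left- or right-continuous. The bound tends to zero if $\omega\notin L_2$, and does so exponentially under s-PE.*

## 4. Examples in closed form

In both examples $n=2$, $t_0=t_r=0$, $l=\varepsilon=\theta_{\max}=1$ and $\theta=e_2$, where $e_1,e_2$ is the standard basis.

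### 4.1. Regressor of increasing rank

Let $\bar\varphi=te_1$ on $[0,1]$, $\bar\varphi=e_2$ on $(1,2]$, and $\bar\varphi=0$ afterwards. Then $\varphi=\operatorname{diag}(a,b)$, with the following behaviour:

- On $(0,1]$, we have $0<a<1$ and $b=0$.
- On $[1,2]$, $a$ strictly decreases and $b$ strictly increases, with $a(2)<e^{-1}<1-e^{-1}=b(2)$.
- For $t\ge2$, we have $\varphi(t)=e^{-(t-2)}\varphi(2)$.

The boundary case of the gain thus occurs at one instant only, and $g=\gamma_0$ almost everywhere under either convention. By (3.1),
$$\tilde\theta(t)=e^{-\gamma_0t}\big(\tilde\theta(0)-(e^{\gamma_0}-1)e_2\big),\qquad t\ge1 .$$

**(i)** Take $\tilde\theta(0)=2e_1$, $t_e=1$, $\gamma_0=4$ and the subinterval $[1/2,1]$. All hypotheses of assertion 2 hold, since $1/2+e^{-1}<1$. Yet $\tilde z(0)=0$ and $\tilde z(1)=2e^{-4}$, which contradicts (2.4).

**(ii)** Take $\tilde\theta(0)=0$ and $t_e=2$. The regressor is FE but $\tilde\theta(2)\ne0$, so $b_3$ and $b_4$ fail from the starting time $t_r$. The same happens for the PE regressor obtained by repeating the values on $(0,2]$ periodically. Moreover, $t_f=1$ and $\tilde z(1)=0\ne\tilde z(2)$, so correction (i) is needed in $b_4$ as well.

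**(iii)** For $t\ge2$ we have $\omega(t)=\omega(2)e^{-2(t-2)}$. Thus $\omega$ lies in $L_2$ and is not PE, although $\tilde\theta\to0$ exponentially from every initial value.

### 4.2. Regressor on the switching boundary

Let $\bar\varphi=\sqrt2e_1$ on $[0,\ln2)$ and $\bar\varphi=e_1$ afterwards. This regressor is s-PE. With $\tilde\theta(0)=-2e_2$, formula (3.1) gives
$$\|\tilde\theta(t)\|=1+\rho(t,0).$$
Equality holds in (3.2), so the factor $\beta$ in statement 2 and the radius $\theta_{\max}$ are sharp.

For $t\ge\ln2$ we have $\varphi=\operatorname{diag}(1,0)$, $\Phi=I$ and $\omega=m^2=1$. Under (C), the rate is therefore exactly $\gamma_1$, whatever $\gamma_0$ is.

This example also explains the reading (2.2). Taken literally, rule (3.2) of [1] substitutes nothing when $\bar\varepsilon=0$, and it sets $\Phi=0$ whenever the substituted matrix equals $\varepsilon I$. Either provision would freeze this trajectory outside the unit ball and make assertion 4 false.

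## 5. Conclusion

For a bounded regressor, noise-free data and exact detection of zero eigenvalues, the regularized DREM estimate is a weighted average of its initial value and orthogonal projections of the true parameter. This fact yields the main theorem of [1], with the corrections of Section 2.2, and convergence of the tracking error. Measurement noise and a positive eigenvalue threshold are not covered.

## Appendix

**Proof of Proposition 1.**

**1.** Splitting the integral (2.1) at $s$ gives
$$\varphi(t)\succeq e^{-l(t-s)}\big(\varphi(s)+G(s,t)\big),\qquad t\ge s\ge t_0. \tag{A.1}$$
All these matrices are positive semidefinite, so $\ker\varphi(t)\subseteq\ker\varphi(s)$. Nested subspaces of equal dimension coincide. Hence $[t_0,\infty)$ splits into at most $n+1$ intervals on each of which $P$ is constant.

**2.** Where $\varphi=0$, we have $g=\omega=0$. On each of the remaining intervals, $\omega$ and $m$ are continuous, so $g$ is measurable. Since $\|\varphi\|\le\bar\varphi_{\max}^2/l$, we have $\omega\le\bar\omega$ for some constant $\bar\omega>0$. Thus $g$ is bounded, and $g\ge c\omega^2$ with $c=\min\{\gamma_1,\gamma_0/\bar\omega^2\}$.

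Let $\varphi\ne0$. The eigenvalues of $\Phi$ are the positive eigenvalues of $\varphi$ and possibly copies of $\varepsilon$, so all are at least $m$. Hence $\omega\ge m^n$, and equality forces all of them to equal $m$, so that $m=\|\varphi\|$. It follows that $g=\gamma_0$, except in the boundary case under (C), where $g=\gamma_1\|\varphi\|^{2n}>0$.

Under s-PE, (A.1) with $s=t-T$ gives $\|\varphi(t)\|\ge\mu$ for $t\ge t_0+T$. Hence $g(t)\ge\kappa$ there.

**3.** From $\varphi P=0$ and $P^2=P$ we get $\varphi=\Phi(I-P)$. Therefore $\Upsilon=\omega(I-P)\theta$, and (2.3) becomes
$$\dot{\tilde\theta}=-g\,(\tilde\theta+P\theta). \tag{A.2}$$
This linear equation has bounded measurable coefficients, and (3.1) is its unique locally absolutely continuous solution. The weight equals $\partial_\tau\rho(t,\tau)$ almost everywhere, so its integral is $1-\rho(t,s)$. ∎

**Proof of Theorem 1.** By part 2 of Proposition 1, $\rho(t,s)\to0$ as $t\to\infty$ if $\omega\notin L_2$, and the decay is exponential if $\omega\in{\rm PE}$. Under s-PE, $\rho(t,s)\le e^{-\kappa(t-s)}$ for $t\ge s\ge t_0+T$. Every claim about $\tilde z$ follows from the corresponding claim about $\tilde\theta$, because $|\tilde z|\le\bar\varphi_{\max}\|\tilde\theta\|$.

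**1.** By (A.1), $\varphi(t_e)\succ0$, so $t_f<t_e$ by continuity. The kernels are nested, so $P=0$ and $g>0$ on $(t_f,\infty)$. Then (3.1) reduces to (3.4), which gives $b_3$, the implications "$\Rightarrow$" in $b_1$, and $b_4$ with $\beta=\rho(t_e,t_f)<1$. If $\Phi=\varphi$ on $(t_r,t_f)$, then $\omega=0$ there and $\tilde\theta$ is constant on $[t_r,t_f]$.

Under PE, (A.1) gives $\varphi(t)\succeq\mu I$ and $\omega(t)\ge\mu^n$ for $t\ge t_0+T$. Both sides of each equivalence in $b_1$ are then true. Finally, (A.2) consists of $n$ separate scalar equations, and $\omega$, $m$ and $P$ do not depend on the gains. If each coordinate has its own gains, it therefore depends on those gains only, and decays at rate at least the corresponding $\kappa$. This is $b_5$.

**2.** By (A.1), $\varphi(t_e)\ne0$. By continuity, $\varphi\ne0$ and hence $g>0$ near $t_e$, so $\rho(t_e,t_r)<1$. Substitute $\theta_{\max}=\|\tilde\theta(t_r)\|/\beta_1$ into (3.2) with $s=t_r$ and $t=t_e$.

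**3.** Let $t\to\infty$ in (3.3), and use $\|P_\infty\theta\|\le\theta_{\max}$.

**4.** Insert the exponential bound on $\rho$ into (3.2) and (3.3). ∎

**Proof of Corollary 1.** Put $v=P_\infty\theta$. For every $t\ge t_*$,
$$0=v^{\rm T}\varphi(t)v=\int_{t_0}^te^{-l(t-\tau)}\big(\bar\varphi^{\rm T}(\tau)v\big)^2d\tau .$$
So $\bar\varphi^{\rm T}v=0$ almost everywhere, and hence at every point $t>t_0$ of one-sided continuity. Wherever this holds, $\tilde z=\bar\varphi^{\rm T}(\tilde\theta+v)$, and (3.3) gives the bound. The decay of $\rho$ was established in the proof of Theorem 1. ∎

## References

1. Glushchenko, A.I. and Lastochkin, K.A., Relaxation of Conditions for Convergence of Dynamic Regressor Extension and Mixing Procedure, *Avtomat. i Telemekh.*, 2023, no. 1, pp. 23–62; arXiv:2112.04548.
2. Aranovskiy, S., Bobtsov, A., Ortega, R., and Pyrkin, A., Performance Enhancement of Parameter Estimators via Dynamic Regressor Extension and Mixing, *IEEE Trans. Automat. Control*, 2017, vol. 62, pp. 3546–3550.
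3. Glushchenko, A.I., Lastochkin, K.A., and Petrov, V.A., Normalization of Regressor Excitation in the Dynamic Extension and Mixing Procedure, *Avtomat. i Telemekh.*, 2022, no. 1, pp. 22–39.
4. Glushchenko, A. and Lastochkin, K., Exponentially Stable Adaptive Control Under Semi-PE Condition, arXiv:2210.12037.
5. Kreisselmeier, G., Adaptive Observers with Exponential Rate of Convergence, *IEEE Trans. Automat. Control*, 1977, vol. 22, pp. 2–8.
6. Aranovskiy, S., Ushirobira, R., Korotina, M., and Vedyakov, A., On Preserving-Excitation Properties of Kreisselmeier's Regressor Extension Scheme, *IEEE Trans. Automat. Control*, 2023, vol. 68, pp. 1296–1302.
7. Shen, J., Wang, W., Wen, C., and Lü, J., Composite Learning Adaptive Control without Excitation Condition, arXiv:2408.01731 (also titled Composite Learning Adaptive Control under Non-Persistent Partial Excitation).
8. Marino, R. and Tomei, P., On Exponentially Convergent Parameter Estimation with Lack of Persistency of Excitation, *Systems Control Lett.*, 2022, vol. 159, art. 105080.
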